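# Learning Sums of Terms over Any Field from a Teacher that Rarely Answers Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning from Equivalence Queries and Incomplete Membership Queries. Each point is answered with probability $q$, and an unanswered point stays unanswered forever. We show that, over any field, every linear combination of $t$ terms in $n$ Boolean variables can be learned with

$$\left(\frac{nt}{q}\right)^{O(1)}$$

queries and field operations. The terms may have any width and may contain negated variables. It follows that sparse polynomials over GF(2), exclusive-ors of terms, decision trees, and exclusive-ors of polynomially many decision trees are learnable in polynomial time when only a $1/\mathrm{poly}(n,t)$ fraction of the points is answered. Bshouty and Eiron (2002) obtained such a result for Monotone DNF, and asked whether decision trees and other classes admit one.

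## 1. Introduction

In the Incomplete Membership Query model of Angluin and Slonim (1994), the teacher knows the target only on a random subset of the domain. Bshouty and Eiron (2002) showed that Monotone DNF remains efficiently learnable even when this subset has inverse polynomial density. They left two questions. One was whether such a teacher is strictly weaker than a perfect one, and this was settled by Simon (2004) and by Feldman and Shah (2009). The other was which further algorithms and classes, decision trees in particular, can tolerate such a teacher.

We address this remaining question for the class of *sums of terms*. The class contains both decision trees and sparse polynomials. With a perfect teacher it is learned by linear algebra on a table of function values (Beimel et al. 2000). Missing answers are a serious obstacle to that method, since a given $t\times t$ table is fully answered with probability $q^{t^2}$. For Monotone DNF one can tentatively treat unanswered points as positive, because a negative counterexample identifies a wrong guess. In a sum, terms cancel, and a counterexample gives no such indication.

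Our approach is to build the table from *regular* rows and columns. A regular row lies in a subcube of logarithmic dimension on which all terms of the target have low degree. Each of its entries can then be recovered by interpolation, whether or not it is answered. The main step is to turn any sufficiently large set of nonzero points of a sum of terms into a regular nonzero point. We prove a dichotomy: either a random point of the set has a fair chance of being regular, or pairs of its points can be combined into many more nonzero points. The second alternative can be used at most $n$ times. The argument uses no ordering or norm on the field, so it works in every characteristic.

Section 2 gives the definitions and reviews earlier work. Section 3 states the result, Section 4 proves it, and Section 5 lists open problems.

## 2. Preliminaries

### 2.1 Exact Learning

We use the model of Angluin (1988), with targets $f:\{0,1\}^n\to\mathbb F$ for a field $\mathbb F$. The equivalence oracle EQ receives a hypothesis $h$, given as a circuit. It answers YES if $h\equiv f$. Otherwise it returns some $x$ with $h(x)\ne f(x)$, together with $f(x)$. We count a field operation as one step. For a fixed finite field this is the usual notion of polynomial time.

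If $f$ takes only the values 0 and 1, the usual Boolean oracle suffices. We submit the indicator of $h(x)=1$. A counterexample to it reveals $f(x)$ and is also a counterexample to $h$.

### 2.2 Incomplete Membership Queries

A set $A\subseteq\{0,1\}^n$ is drawn by including each point independently with probability $q$. A membership query at $x$ returns $f(x)$ if $x\in A$, and "I don't know" otherwise. The failure probability $p$ of Bshouty and Eiron is $1-q$. We allow both the target and the counterexamples to be chosen with full knowledge of $A$.

### 2.3 Sums of Terms

A *term* is a possibly empty product of literals $x_i$ or $1-x_i$ on distinct variables. A *$t$-term function* is a function

$$f=\sum_{j=1}^t c_jT_j,$$

where the $T_j$ are terms and $c_j\in\mathbb F$. We write $\operatorname{supp}f$ for the set on which $f$ is nonzero, and $\operatorname{dist}$ for Hamming distance. For $S\subseteq[n]$, $x_S$ is the restriction of $x$ to $S$, and $\bar S=[n]\setminus S$.

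The subcube $Q(y,J)$ consists of the points that agree with $y$ outside $J$. The degree of a function on a subcube is the degree of its multilinear polynomial. We use the standard fact that, over any field, a nonzero function of degree at most $k$ on a $d$-dimensional subcube is nonzero on at least $2^{d-k}$ points.

### 2.4 Previous Results

The closest earlier result is the following.

**Theorem 1** *(Bshouty and Eiron 2002) A Monotone DNF with $t$ terms can be learned, with probability at least $1-\delta$, from equivalence queries and incomplete membership queries in time $\mathrm{poly}(n,t,1/q,\log(1/\delta))$.*

Positive results in this model are also known for $k$-term DNF (Goldman and Mathias 1992) and for deterministic finite automata (Bshouty and Owshanko 2001). Under standard cryptographic assumptions, there is no general way to replace a perfect oracle by an incomplete one (Feldman and Shah 2009). Bisht et al. (2008) handle omissions for all classes closed under projection, but their running time is polynomial in the total number of omissions, which here is about $(1-q)2^n$. Jackson et al. (1999) tolerate persistent noise when learning DNF approximately under the uniform distribution.

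With a perfect oracle, decision trees were learned by Bshouty (1995) and sparse polynomials by Schapire and Sellie (1996). Sums of terms are learned as multiplicity automata (Bergadano et al. 1996, Beimel et al. 2000). With no membership queries, decision trees can be learned in time $n^{O(\log t)}$ (see Blum 1992).

We borrow several ideas. Combining pairs of known points to obtain many useful queries is the idea of Bshouty and Eiron. Growing an invertible table of function values comes from the learning of multiplicity automata. Tables of exceptions appear in Angluin et al. (1997), and our majority predictor is the halving algorithm (see Littlestone 1988).

## 3. Statement of Main Result

**Theorem 2** *For every field $\mathbb F$ there is a randomized algorithm that, given $n,t,q$ and $\delta$, has the following property with probability at least $1-\delta$ over $A$. For every $t$-term function $f:\{0,1\}^n\to\mathbb F$ and every equivalence oracle for $f$, it outputs a hypothesis equivalent to $f$, and its expected number of steps and queries is at most*

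$$\left(\frac{2nt}{q}\log\frac2\delta\right)^{O(1)}.$$

The exponent is an absolute constant. The value given by our proof is very large, and we have not tried to reduce it.

**Corollary 3** *The following classes are exactly learnable in polynomial time from equivalence queries and membership queries that are answered with inverse polynomial probability:*

1. *sparse polynomials over* GF(2) *and, more generally, exclusive-ors of terms;*
2. *decision trees, disjoint DNF, and exclusive-ors of polynomially many of these;*
3. *DNF in which each assignment satisfies at most a constant number of terms;*
4. *a $\mathrm{MOD}_\ell$ gate applied to terms, for any fixed prime $\ell$.*

**Proof** Items 1 and 2 are sums of polynomially many terms over GF(2). A product of terms is a term or zero, so item 3 follows by inclusion and exclusion. For item 4, raise the sum of the terms to the power $\ell-1$ over $\mathrm{GF}(\ell)$. ∎

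Once $f$ has been identified, a perfect membership oracle can be simulated. Thus any algorithm for any subclass can be run with the incomplete teacher after this preliminary stage. For example, the algorithm of Schapire and Sellie then recovers a sparse polynomial explicitly. Replacing equivalence queries by random examples (Angluin 1988) gives PAC learning under every distribution.

As with Monotone DNF, the inverse polynomial answer rate is unlikely to be improvable. At a negligible rate, a polynomial time learner almost never receives an answer. It would therefore learn decision trees from random examples alone, which is hard under a subexponential LWE assumption (Vardi 2026).

## 4. An Algorithm for Learning Sums of Terms with Incomplete Membership Queries

We begin with an informal description. For each $i$, split an input into a prefix of length $i$ and a suffix, and view $f$ as a matrix with prefixes as rows and suffixes as columns. This matrix has rank at most $t$. The algorithm keeps an invertible submatrix whose rows and columns are regular. It predicts any other column as a linear combination of the stored columns, and records the errors of this prediction in a table.

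When a column has many recorded errors, the procedure FindRegular (Figure 1) finds a regular row on which that column is mispredicted. When one such row is mispredicted in many columns, the same procedure finds a regular column on which it is mispredicted. This row and column enlarge the invertible submatrix, which can happen only $t$ times for each $i$. The main algorithm is LearnSum (Figure 2).

Throughout, let

$$\lambda=\left\lceil \frac{40\,(nt+\ln(2/\delta))}{q}\right\rceil,$$

let $k$ be the least integer with $2^k\ge\max(\lambda,\,8n^4t^3)$, and put

$$d=8k,\qquad w=32d,\qquad R=2^{6w+2k},\qquad N=R^3 .$$

Note that $2^d$, $R$ and $N$ are all within the bound of Theorem 2.

### 4.1 Finding a Regular Point

Let $P\subseteq\{0,1\}^n$, $x\in P$ and $S\subseteq[n]$. We denote by $b_S(x)$ the coordinatewise majority of the points of $P$ that agree with $x$ on $S$, with ties broken toward 0.

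For a point $b$, let $x\vee_b x'$ be the point that differs from $b$ exactly where at least one of $x,x'$ does. For $b=1^n$ this is the conjunction used by Bshouty and Eiron.

For $I\subseteq[n]$, the set $C(P,I)$ of *candidates* consists of:

- the points $(x_I,x'_{\bar I})$, for $x,x'\in P$;
- the points $x\vee_{b_S(x)}x'$, for $S\in\{I,\bar I\}$ and $x,x'\in P$ with $x_S=x'_S$.

Every candidate lies in the smallest subcube containing $P$.

---

**Procedure FindRegular$(g,P)$**, where $P\subseteq\operatorname{supp}g$ and $|P|=N$.

Repeat the following *attempt*:

1. Choose $y\in P$ and an ordering of $[n]$ uniformly at random. Call coordinate $i$ a *mistake* if $y_i\ne b_S(y)_i$, where $S$ is the set of coordinates preceding $i$. Mark each mistake independently with probability $1/2$. If at least $d$ coordinates are marked, return $(y,J)$, where $J$ consists of the first $d$ of them.
2. Choose $I\subseteq[n]$ of size $\lfloor n/2\rfloor$ uniformly at random. Query all candidates and compute $Z=C(P,I)\cap A\cap\operatorname{supp}g$. If $|Z|\ge2N$, choose a coordinate that is not constant on $Z$, and replace $P$ by $N$ points of $Z$ that agree in that coordinate.

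**Figure 1:** FindRegular.

---

We need two properties of the teacher. Call $A$ *good* if:

**(G1)** For every subcube $Q$ of dimension $d$, no nonzero function of degree at most $k$ on $Q$ vanishes on $A\cap Q$.

**(G2)** For every $P$ of size $N$, every $I$, and every $t$-term function $g$: if $C(P,I)\cap\operatorname{supp}g$ has at least $\lambda N$ points, then at least $2N$ of them are in $A$.

Neither property refers to the target or to the run of the algorithm.

**Lemma 4** *$A$ is good with probability at least $1-\delta$.*

**Proof** We first count zero sets. In a linear space of dimension at most $M$ of functions on a finite set $X$, there are at most $(|X|+1)^M$ different zero sets. Indeed, in a zero set choose at most $M$ points whose evaluation functionals span those of all its points. The zero set consists exactly of the points whose functionals lie in this span.

For (G1), take $M=\sum_{j\le k}\binom dj\le(8e)^k\le2^{5k}$. There are at most $3^n$ subcubes, and each support in question has at least $2^{7k}$ points. So (G1) fails with probability at most

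$$3^n(2^d+1)^M e^{-q2^{7k}}\le\exp\left(2n+9\cdot2^{6k}-q\lambda2^{6k}\right)\le\delta/2 .$$

For (G2), there are $3^{nt}$ lists of $t$ terms, and each gives at most $(2^n+1)^t\le3^{nt}$ supports. Hence there are at most $2^{nN}2^n9^{nt}\le e^{5ntN}$ sets $C(P,I)\cap\operatorname{supp}g$. If such a set has at least $\lambda N$ points, the expected number of them in $A$ is at least $q\lambda N\ge4N$. By the Chernoff bound, fewer than $2N$ are in $A$ with probability at most $e^{-q\lambda N/8}$. So (G2) fails with probability at most $e^{5ntN-q\lambda N/8}\le\delta/2$. ∎

Call a term *wide* on a subcube if its restriction to that subcube is nonzero and has degree greater than $k$.

**Lemma 5** *For every $P$ and every term $T$, the probability that one execution of Step 1 returns $(y,J)$ with $T$ wide on $Q(y,J)$ is at most $2^{-k-1}$.*

**Proof** Fix the ordering, and reveal the bits of $y$ and their marks one coordinate at a time. At a coordinate that occurs in $T$, say that there is a *hit* if the coordinate is marked. Say that there is a *kill* if it is unmarked and $y$ violates the literal of $T$.

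Given the past, $y$ is uniform among the points of $P$ consistent with the revealed bits. So the next coordinate is a mistake with some probability $a\le1/2$, and a hit has probability $a/2$. A kill has probability $a/2$ if the majority value satisfies the literal, and $1-a$ otherwise. In both cases a kill is at least as likely as a hit.

Consider a variable that starts at 1, doubles at each hit, and becomes 0 at a kill. It is a nonnegative supermartingale. If $T$ is wide on $Q(y,J)$, then there was no kill and there were at least $k+1$ hits, so the variable ends at $2^{k+1}$ or more. Markov's inequality gives the claim. ∎

The next fact is well known (see, for example, Golovnev et al. 2018).

**Lemma 6** *An $m\times m$ matrix of rank at most $\rho$, all of whose diagonal entries are nonzero, has at least $m^2/(2\rho)$ nonzero entries.*

**Proof** Join two distinct indices by an edge if either of their two entries is nonzero, and let $e$ be the number of edges. An independent set gives an invertible diagonal submatrix, so it has size at most $\rho$. Turán's theorem gives $\rho\ge m^2/(2e+m)$. The matrix has at least $e+m\ge m^2/(2\rho)$ nonzero entries. ∎

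We now prove the dichotomy. Let $W(P)$ be the expected number of mistakes in Step 1.

**Lemma 7** *Let $g$ be a $t$-term function, and let $P\subseteq\operatorname{supp}g$ have size $N$. If $W(P)<2d$, then with probability at least $1/2$ over $I$,*

$$|C(P,I)\cap\operatorname{supp}g|\ge\lambda N .$$

**Proof** Let $a_j$ be the probability that the coordinate in position $j+1$ of the ordering is a mistake. Majority is the best predictor of a bit from the revealed bits, and revealing one more bit cannot increase the error of the best predictor. Hence $a_0\ge a_1\ge\dots\ge a_{n-1}$.

Let $j$ be $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. For a random set $S$ of size $j$ and a random $x\in P$,

$$\mathbf E\,\operatorname{dist}(x,b_S(x))=(n-j)a_j\le(j+1)a_j\le W(P)<2d .$$

Call $x\in P$ *central* if it is within distance $w=32d$ of both $b_I(x)$ and $b_{\bar I}(x)$. By Markov's inequality, the expected fraction of points that are not central is at most $1/8$. So, with probability at least $1/2$, at least $3N/4$ points are central. Fix such an $I$.

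Partition the central points into $I$-classes according to $x_I$, and also into $\bar I$-classes according to $x_{\bar I}$. Call a class *large* if it has at least $R$ points. At least one of the following two cases holds.

*Case 1: at least $N/4$ central points belong to no large class.* Index a matrix by these points, with entries $g(x_I,x'_{\bar I})$. Each term contributes rank at most one, and the diagonal entries $g(x)$ are nonzero. By Lemma 6, at least $N^2/(32t)$ entries are nonzero. Each candidate arises from at most $R^2$ of the pairs. So the number of candidates in $\operatorname{supp}g$ is at least

$$\frac{N^2}{32tR^2}=\frac{NR}{32t}.$$

*Case 2: for some $S\in\{I,\bar I\}$, at least $N/4$ central points belong to large $S$-classes.* Let $F$ be one such class. All $x\in F$ have the same majority point $b=b_S(x)$. Let $\Delta(x)$ be the set of coordinates on which $x$ differs from $b$, so that $|\Delta(x)|\le w$.

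Consider the matrix with entries $g(x\vee_b x')$, for $x,x'\in F$. Its diagonal entries $g(x)$ are nonzero. To bound its rank, take a term $T$. Let $B$ be the set of its variables whose literals $b$ satisfies, and $D$ the set of those whose literals $b$ violates. Then

$$T(x\vee_b x')=[\Delta(x)\cap B=\emptyset]\cdot[\Delta(x')\cap B=\emptyset]\cdot[D\subseteq\Delta(x)\cup\Delta(x')].$$

If $|D|>2w$, this matrix is zero. Otherwise each nonzero row is determined by $\Delta(x)\cap D$, so the rank is at most $4^w$. Thus the matrix of $g$ has rank at most $t4^w$, and by Lemma 6 it has at least $|F|R/(2t4^w)$ nonzero entries.

A set of size at most $2w$ is the union of an ordered pair of sets in at most $9^w$ ways. So $F$ yields at least $|F|R/(2t\cdot36^w)$ distinct candidates in $\operatorname{supp}g$. Candidates from different classes differ on $S$. Summing over the large classes gives at least

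$$\frac{NR}{8t\cdot36^w}$$

candidates in $\operatorname{supp}g$.

The bound in Case 1 is larger than this one. Since $R=64^w\cdot2^k\cdot2^k\ge36^w\cdot8t\cdot\lambda$, both are at least $\lambda N$. ∎

**Lemma 8** *Suppose that $A$ is good, $g$ is a $t$-term function, and $P\subseteq\operatorname{supp}g$ has size $N$. Let $Q$ be the smallest subcube containing $P$. Then FindRegular evaluates $g$ only on $A\cap Q$, and makes at most $n^2$ attempts in expectation. It returns a point $y\in Q$ with $g(y)\ne0$, and a set $J$ of $d$ coordinates that are free in $Q$.*

**Proof** The current set $P$ always lies in $Q\cap\operatorname{supp}g$, and a coordinate that is constant on $P$ is never a mistake. This proves everything except the bound on the attempts. Note that $n\ge2$, since $N\ge4$.

Suppose $W(P)\ge2d$. The number of marks is then an integer that is at most $n$ and has mean at least $d$. It is therefore at least $d$ with probability at least $1/n$.

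Suppose instead that $W(P)<2d$. By Lemma 7 and (G2), Step 2, if reached, replaces $P$ with probability at least $1/2$.

So each attempt returns or replaces $P$ with probability at least $1/n$. A replacement keeps all constant coordinates of $P$ and adds another. Hence $P$ takes at most $n$ values, and the expected number of attempts is at most $n^2$. ∎

### 4.2 The Learning Algorithm

Fix a representation $f=\sum_jc_jT_j$ of the target. At *cut* $i\in\{0,\dots,n\}$, write an input as $uv$, with a prefix $u\in\{0,1\}^i$ and a suffix $v\in\{0,1\}^{n-i}$. Each term factors as $T_j(uv)=T_j'(u)T_j''(v)$. Hence the matrix $H_i[u,v]=f(uv)$ has rank at most $t$.

A prefix $u$, equipped with a set $J$ of $d$ prefix coordinates, is *regular* if no $T'_j$ is wide on $Q(u,J)$. Regular suffixes are defined in the same way, using the $T_j''$.

**Lemma 9** *Suppose that $A$ is good. If $u$ or $v$ is regular, then $f(uv)$ can be computed with $2^d$ incomplete membership queries and $\mathrm{poly}(n,2^d)$ steps.*

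**Proof** Let $J$ be the set attached to the regular part. Then $f$ has degree at most $k$ on $Q(uv,J)$. Query this subcube, and solve the linear system for a polynomial of degree at most $k$ that fits the answers. By (G1), the solution is unique. ∎

For each cut, the algorithm keeps a list $U_i$ of prefixes and a list $V_i$ of suffixes such that $H_i[U_i,V_i]$ is square and invertible. These prefixes and suffixes are produced by FindRegular, and are stored with their sets $J$. The algorithm cannot test regularity, and simply proceeds as if it holds. For a suffix $v$, define

$$\alpha(v)=H_i[U_i,V_i]^{-1}H_i[U_i,v],\qquad r_i(uv)=f(uv)-\sum_{v'\in V_i}\alpha(v)_{v'}\,f(uv').$$

We call $r_i$ the *residual*. When the lists are empty, $r_i=f$.

The run is divided into *phases*, during which all the lists $U_i,V_i$, and hence all residuals, are fixed. Within a phase the algorithm also keeps, for each cut:

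- a set $X_i\supseteq V_i$ of *tracked* suffixes;
- a set $S_i$ of *spare* prefixes, also produced by FindRegular;
- for each untracked suffix $v$, an initially empty table $E(v)$ of prefixes $u$, each stored with its nonzero value $r_i(uv)$.

Only nonempty tables are stored. The set $X_n$ consists of the empty suffix $\epsilon$, and $X_0$ will always be empty.

A suffix at cut $i$ is *active* if it is in $X_i$, or has the form $\sigma v$ with $\sigma\in\{0,1\}$ and $v\in X_{i+1}$. For active suffixes, define

$$h_i(u\sigma,v)=h_{i-1}(u,\sigma v)\qquad\text{if }v\in X_i,\tag{1}$$

$$h_i(u,v)=\sum_{v'\in V_i}\alpha(v)_{v'}\,h_i(u,v')+e(u,v)\qquad\text{if }v\notin X_i.\tag{2}$$

Here $e(u,v)$ is the value stored with $u$ in $E(v)$, and is 0 if $u\notin E(v)$. The hypothesis is $h(x)=h_n(x,\epsilon)$. Evaluating it involves only prefixes of $x$, so it requires one value for each active suffix. Thus $h$ has a circuit of size polynomial in the stored data.

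---

**Algorithm LearnSum**

1. Set $U_i=V_i=\emptyset$ for all $i$.
2. Begin a phase: set $X_i=V_i$ for $i<n$ and $X_n=\{\epsilon\}$. Empty all sets $S_i$ and all tables.
3. Ask $\mathrm{EQ}(h)$. If the answer is YES, output $h$ and halt.
4. Use the counterexample as in Lemma 11 to add a new entry to a table $E(v)$, at some cut $i$. If $|E(v)|<N$, go to Step 3.
5. If $r_i(uv)=0$ for all $u\in S_i$, run FindRegular on $r_i$ and the points $\{uv:u\in E(v)\}$. Add the prefix of the returned point to $S_i$.
6. Choose $u\in S_i$ with $r_i(uv)\ne0$, and *assign* $v$ to $u$. Add $v$ to $X_i$. If fewer than $N$ suffixes are assigned to $u$ in this phase, go to Step 3.
7. Run FindRegular on $r_i$ and the points $\{uv':v'\text{ is assigned to }u\}$, obtaining a point $uv^*$. Add $u$ to $U_i$ and $v^*$ to $V_i$. Go to Step 2.

**Figure 2:** LearnSum.

---

At cut 0 there is only one prefix, so no table there reaches size $N$. This is why $X_0$ stays empty.

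From now on assume that $A$ is good. Call the run *sound* as long as every prefix found in Step 5 and every suffix found in Step 7 is regular.

**Lemma 10** *While the run is sound, the matrices $H_i[U_i,V_i]$ are invertible, the vectors $\alpha(v)$ and all residual values needed in Steps 5–7 can be computed, and Lemma 8 applies to each call of FindRegular.*

**Proof** We argue by induction along the run. By Lemma 9, all entries of $H_i$ in the rows $U_i$ and in the columns $V_i$ can be computed. So $\alpha(v)$ can be computed, and $r_i(uv)$ can be computed whenever $f(uv)$ is known. In particular, this is the case when $uv\in A$ or $u\in S_i$.

In Step 5, all points have the same suffix $v$. As a function of $u$, the residual $r_i(uv)$ is a linear combination of columns of $H_i$, and hence of $T_1',\dots,T_t'$. So on the subcube in which FindRegular works, $r_i$ agrees with a $t$-term function. Lemma 8 gives a point with suffix $v$ and nonzero residual, together with a set $J$ of prefix coordinates. In particular, the choice in Step 6 is possible.

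In Step 7, all points have the same prefix $u$. As a function of the suffix, the residual is a linear combination of rows of $H_i$, and hence of $T_1'',\dots,T_t''$. Lemma 8 gives $r_i(uv^*)\ne0$ and a set $J$ of suffix coordinates. By the Schur complement formula, appending $u$ and $v^*$ multiplies $\det H_i[U_i,V_i]$ by $r_i(uv^*)$. So invertibility is preserved. ∎

**Lemma 11** *While the run is sound, any counterexample can be converted efficiently into an untracked active suffix $v$ at some cut $i$, a prefix $u\notin E(v)$, and the value $r_i(uv)\ne0$.*

**Proof** We maintain a triple $(i,u,v)$ such that $v$ is active, $f(uv)$ is known, and $h_i(u,v)\ne f(uv)$. The counterexample $x$ gives the initial triple $(n,x,\epsilon)$.

If $v$ is tracked, move the last bit of $u$ to the front of $v$ and decrease $i$. The point $uv$ is unchanged, so by (1) the invariant is preserved.

If $v$ is untracked, compute $f(uv')$ for every $v'\in V_i$, using Lemma 9. If $h_i(u,v')\ne f(uv')$ for some $v'$, continue with $(i,u,v')$. Since $v'$ is tracked, the next move decreases $i$. Otherwise, (2) gives

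$$0\ne f(uv)-h_i(u,v)=r_i(uv)-e(u,v).$$

All stored values are correct. Hence $u\notin E(v)$ and $r_i(uv)\ne0$, and we have computed this value. The process ends after at most $2n+1$ moves. ∎

**Lemma 12** *While the run is sound, there are at most $nt$ phases, at most $n^2t^2$ calls of FindRegular, and at most $4n^2t^2N^2$ counterexamples. Moreover, $|X_i|\le2tN$ for all $i$.*

**Proof** Each completed phase enlarges an invertible submatrix of one of $H_1,\dots,H_{n-1}$. So there are at most $(n-1)t+1\le nt$ phases.

Fix a phase and a cut $i$. Let $u_1,\dots,u_m$ be the spare prefixes in the order in which they were found, and let $v_1,\dots,v_m$ be the suffixes for which they were found. By Step 5, $r_i(u_av_a)\ne0$, and $r_i(u_av_b)=0$ for $a<b$. Thus the matrix of $r_i$ has an invertible triangular submatrix of order $m$. The columns of the matrix of $r_i$ lie in the column space of $H_i$, so $m\le t$. A phase therefore makes at most $(n-1)t+1\le nt$ calls of FindRegular.

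At most $N$ suffixes are assigned to each spare prefix, so $|X_i|\le t+tN\le2tN$. The sets $X_i$ only grow during a phase, so at most $4tN$ tables are used at each cut $i<n$. Each table receives at most $N$ entries, and each counterexample adds an entry. Hence a phase has at most $4ntN^2$ counterexamples. ∎

**Proof of Theorem 2** By Lemma 4, we may fix a good set $A$. All remaining probabilities are over the coins of the algorithm.

By Lemmas 8, 10 and 12, the expected number of attempts begun while the run is sound is at most $n^4t^2$. So this number exceeds $4n^4t^2$ with probability at most $1/4$.

Now apply Lemma 5 to the $t$ prefix parts of the target's terms for a call in Step 5, or to the $t$ suffix parts for a call in Step 7. Whatever happened earlier, a single attempt destroys soundness with probability at most $t2^{-k-1}$. The probability that one of the first $4n^4t^2$ attempts does so is at most

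$$4n^4t^3\,2^{-k-1}\le1/4 .$$

Hence, with probability at least $1/2$, the run stays sound and makes at most $4n^4t^2$ attempts. By Lemma 12, it then receives the answer YES after at most $4n^2t^2N^2$ counterexamples. Each attempt examines at most $3N^2$ candidates. By Lemmas 9–12, the whole run takes at most $\tau$ steps, where $\tau$ is a fixed polynomial in $n$, $t$ and $N$.

The final algorithm runs LearnSum, and restarts it with fresh coins if it exceeds $\tau$ steps or reaches an instruction that cannot be carried out. It outputs only a hypothesis accepted by the equivalence oracle, and the expected number of runs is at most 2. Since $N=2^{O(k)}$, the theorem follows. ∎

## 5. Conclusion

Sums of terms over any field remain exactly learnable in polynomial time when the teacher answers on only an inverse polynomial fraction of the domain. This answers the question of Bshouty and Eiron for decision trees. It also covers sparse polynomials and exclusive-ors of terms, where terms cancel and there is no monotone structure to exploit. Three questions remain.

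1. Can all multiplicity automata over GF(2) be learned from such a teacher? Given a supply of rows and columns that can be decoded, Section 4.2 needs only low rank. Lemmas 5 and 7, which provide that supply, rely on the structure of terms.
2. Can exclusive-ors of terms be learned in polynomial time when a constant fraction of the answers is persistently wrong? Lemma 9 would then have to correct random errors in a Reed–Muller code whose degree is a constant fraction of its number of variables.
3. What is the true exponent in Theorem 2? In particular, can the dependence on $1/q$ be made nearly linear?
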